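# Decaying Interference under Latent Network Confounding: Minimax Risk for Known Mechanisms and an Ising Identification Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies direct and spillover effects when an unobserved confounder varies within groups and interference decays with distance but need not vanish. Outcomes are bounded. Each unit's mean response is nonparametric in all covariates and treatments, and affine in its own scalar confounder. We propose a thresholded message-passing (*TMP*) estimator and give a formula for its risk. For every network and every known assignment mechanism satisfying overlap and a nondegeneracy condition, this is the minimax risk up to a constant factor.

We then let the confounders follow a ferromagnetic Ising model on an infinite graph of bounded degree, with conditionally independent selection and some nearly uninformative observations. Here we obtain a necessary and sufficient condition for identification when the mechanism is unknown. If the decay rate is unspecified, the condition is that the Ising model has spontaneous magnetization. On regular trees there are three regimes: polynomial risk, logarithmic risk and no identification. We find the exact polynomial exponent under a condition that holds when individual observations are weakly informative.

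## 1 Introduction

Observational data often come in groups that differ in unobserved ways. Mundlak (1978) controlled for these differences with group averages, and Arkhangelsky and Imbens (2024) justified this device through sufficient statistics. Fu, Wang and Zhang (2026) carried it over to networks. They combined group-level balancing statistics with approximate neighborhood interference (*ANI*; Leung, 2022) and the graph neural network adjustment of Leung and Loupos (2022).

This approach requires the confounder to be constant within an observed group. In many networks it is only correlated along edges: linked firms tend to have similar capabilities, and friends similar tastes. Shalizi and Thomas (2011) showed that such latent homophily is generically confounded with social influence. McFowland and Shalizi (2023) removed the bias when the latent types can be estimated consistently. Egami and Tchetgen Tchetgen (2024), building on Miao, Geng and Tchetgen Tchetgen (2018), used negative controls, which Zhang, Fu and Wang (2026) combined with graph neural networks. Tang, Li and Li (2026) obtained identification from spatial dependence and left interference open.

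These methods leave out a basic case. When degrees are bounded, the types cannot be recovered. Under *ANI*, every treatment may affect every outcome, so no treatment is a valid negative control. Distant treatments reveal a little about a unit's confounder and also have a small effect on its outcome. The question is when the two channels can be separated, and how accurately.

We give three results. All assume bounded outcomes whose mean depends affinely on the unit's own confounder and on no other confounder.

1. **Identification.** For Ising confounders on any infinite connected graph of bounded degree, with selection as in Assumption 4, effects are identified exactly when $\liminf_r\gamma(r)/\omega(r)=0$. Here $\gamma(r)$ bounds interference from beyond distance $r$, and $\omega(r)$ is the Ising boundary influence. With no specified decay rate, identification is therefore equivalent to spontaneous magnetization (Theorem 1 and Corollary 1).
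2. **Minimax risk.** For any known joint law of confounders, covariates and treatments with overlap and nondegenerate confounding, we determine the minimax risk up to constants at every sample size (Theorem 2). The network may be finite or infinite. No exponential family, Markov property, weak dependence or bound on neighborhood growth is needed.
3. **A gap between the two.** For Ising confounders on regular trees, there is an interval of decay rates at which effects are identified but the risk falls only as a power of the logarithm of the sample size. For faster decay, and sufficiently weak individual observations, we obtain the exact polynomial exponent (Theorem 3).

Several ideas come from other fields. That a hidden phase transition makes conditional probabilities discontinuous is the central mechanism in the theory of non-Gibbsian measures (van Enter, Fernández and Sokal, 1993; van Enter et al., 2002). The necessity part of Theorem 1 uses an inequality of Ding, Song and Sun (2023). Matching a linear estimator to a two-point bound follows Donoho (1994), and our contribution there is to solve both problems explicitly, up to constants. The constant governing the rate on trees is the growth rate of the spin-glass susceptibility from the cavity method (Mézard and Montanari, 2009).

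## 2 Model Specification

### 2.1 Set up

A group is a connected, locally finite network $\mathbf A$ with a focal unit $o$. Let $\mathcal N(i,r)$ be the ball of radius $r$ around $i$. Unit $i$ has a covariate $X_i$ in a standard Borel space, a treatment $W_i\in\{0,1\}$ and an unobserved label $L_i\in[-1,1]$. Put $Z_i=(X_i,W_i)$. We call the joint law of $(L,Z)$ the *mechanism*. The observed outcome is $Y_i=Y_i(W)$.

**Assumption 1 (Grouped sampling).** We observe $M$ independent copies of $(Z,Y)$ on $\mathbf A$.

**Assumption 2 (Latent unconfoundedness).** $Y_i(w)=y_i(L,X,w,\varepsilon)\in[-1,1]$, where $\varepsilon$ is independent of $(L,Z)$. Averaging over $\varepsilon$ gives
$$\mathbb E_\varepsilon\, y_i(L,X,w,\varepsilon)=a_i(X,w)+b_i(X,w)L_i,\qquad |a_i|,|b_i|\le1 .$$

For labels in $\{-1,1\}$, this allows arbitrary dependence on the unit's own label. The functions $a_i,b_i$ are unknown and may differ across units. We write $a,b$ for $a_o,b_o$.

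For a set of units $B$, let $\operatorname{osc}_B f=\sup\{|f(z)-f(z')|:z_B=z'_B\}$.

**Assumption 3 (Approximate neighborhood interference).** For a nonincreasing function $\gamma$ with values in $(0,1]$ and $\gamma(r)\to0$, there are constants $C_i$ such that
$$\operatorname{osc}_{\mathcal N(i,r)}a_i,\ \operatorname{osc}_{\mathcal N(i,r)}b_i\le C_i\gamma(r)\quad\text{for all } r .$$

The estimand is the effect of unit $j$'s treatment on the focal unit,
$$\tau_j=\mathbb E\big[Y_o(1,W_{-j})-Y_o(0,W_{-j})\big].$$
It is a direct effect if $j=o$ and a spillover effect otherwise.

### 2.2 Identification

We replace the common group label by labels that tend to agree along edges.

**Assumption 4 (Latent homophily).**

(a) $\mathbf A$ is infinite, with degrees at most $\bar d$. The labels take values $\pm1$ and have the free Ising law $\mu$ with parameter $\beta\in(0,\infty)$. This is the limit of the laws proportional to $\exp(\beta\sum_{i\sim v}L_iL_v)$ on increasing finite subgraphs.

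(b) Given $L$, the $Z_i$ are independent with laws $P_{L_i}$. The function $h=\frac12\log(dP_+/dP_-)$ is bounded. For some $\eta>0$, the propensities $e_\pm(x)=P_\pm(W=1\mid X=x)$ lie in $[\eta,1-\eta]$ and satisfy $e_+-e_-\ge\eta$.

(c) With $P=(P_++P_-)/2$, there is $C$ such that $P(|h|\le\delta)\ge\delta^C$ for all small $\delta>0$.

Part (c) says that some observations are nearly neutral about the label. For example, (b) and (c) hold if $X$ has density proportional to $e^{c_1Lx}$ on $[-1,1]$ and $\operatorname{logit}e_L(x)=c_2x+c_3L$, with $c_1>c_3>0$.

Let $\omega_i(r)$ be the mean of $L_i$ in the Ising model on $\mathcal N(i,r)$ with all outside labels fixed at $+1$. It is positive and nonincreasing in $r$. Write $\omega=\omega_o$ and $\theta=\tanh\beta$.

The parameters $(\beta,P_+,P_-)$ are unknown. Two models are *equivalent* if they give the same law of $(Z,Y)$.

**Theorem 1.** Fix $\gamma$ and $(\beta,P_+,P_-)$, and consider models satisfying Assumptions 2–4.

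(a) Suppose $\liminf_r\gamma(r)/\omega(r)=0$. Then any model with these parameters agrees with every equivalent model on $(\beta,P_+,P_-)$, on every $\tau_j$, and on $\mathbb E Y_o(w)$ for every fixed $w$.

(b) Otherwise there are two equivalent models with these parameters such that, in the first, no treatment affects any outcome. In the second, no label affects any outcome and $\tau_j>0$ for every $j$.

Part (a) includes the effect of treating the entire network. In part (b), pure homophily and pure spillover generate the same data.

**Corollary 1.** Suppose Assumptions 2 and 4 hold, and Assumption 3 holds for some unspecified $\gamma$. Then the effects are identified for all outcome models if and only if $\lim_r\omega(r)>0$.

*Proof.* If the limit is positive, apply (a) with the maximum of the two models' decay functions. Otherwise apply (b) with $\gamma=\omega$. ∎

Thus *ANI* alone never identifies effects on a line. On the $(d+1)$-regular tree it does so exactly when $d\theta>1$ (Lyons, 1989). On the square lattice it does so exactly when $\beta>\frac12\log(1+\sqrt2)$. At that critical value $\omega(r)\asymp r^{-1/8}$ (Duminil-Copin, Hongler and Nolin, 2011), so $\gamma(r)\asymp r^{-p}$ gives identification exactly when $p>1/8$.

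The restriction to the unit's own label cannot be dropped. The outcome $Y_o=L_o$ has the same joint law with $Z$ as a $\pm1$ outcome with mean $\tanh(h(Z_o)+\beta\sum_{v\sim o}L_v)$. The latter has a positive direct effect.

### 2.3 Estimation

We return to a general network and mechanism. Fix $j$ and write $\tau=\tau_j$. Define
$$e=\mathbb P(W_j=1\mid L,X,W_{-j}),\qquad \chi=\frac{W_j}{e}-\frac{1-W_j}{1-e},\qquad t=\operatorname{Cov}(\chi,L_o\mid Z).$$

**Assumption 5 (Known mechanism and overlap).** For some $\eta>0$: (a) the mechanism is known, and $\eta\le e\le1-\eta$; (b) either $t\ge\eta$ a.s. or $t\le-\eta$ a.s.

Part (b) says that the label does confound the effect. It is used only for lower bounds. Assumption 4 implies the inequalities in both parts, possibly with a smaller $\eta$ (Appendix A).

Fix $\rho\in(0,1)$ and finite sets $B_0\subset B_1\subset\cdots$ that exhaust the network, with $j\in B_{k_0}$. Let $\mathcal P$ be the class of outcome models satisfying Assumption 2 and
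$$\operatorname{osc}_{B_k}a,\ \operatorname{osc}_{B_k}b\le\rho^k\qquad(k\ge0).\tag{1}$$
This covers every decay profile in Assumption 3. Let $B_k$ be the ball around $o$ whose radius is the least $r$ with $\gamma(r)\le\rho^k$. Then (1) follows from the bound $\gamma(r)$ and implies the bound $\gamma(r)/\rho$.

Inverse probability weighting gives $\tau=\mathbb E[\chi Y_o]$. With $\bar\chi=\mathbb E[\chi\mid Z]$, this becomes
$$\tau=\mathbb E[\bar\chi Y_o]+\mathbb E[t\,b(Z)].\tag{2}$$
The first term is an observable mean. The second is the confounding bias.

To estimate the second term, reveal the network one layer at a time:
$$\mathcal F_k=\sigma(Z_{B_k}),\qquad m_k=\mathbb E[L_o\mid\mathcal F_k],\qquad D_r=m_{r+1}-m_r .$$
A loading $b$ of size $\rho^k$ moves the regression function by $\rho^kD_r$ at layer $r$. Interference can imitate a movement of size $\rho^r$. We therefore keep only the updates that exceed $\rho^{r-k}$:
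$$T_{k,r}=D_r\mathbf 1\{|D_r|>\rho^{r-k}\},$$
$$U_k=\sum_{r\ge k}\big(T_{k,r}-\mathbb E[T_{k,r}\mid\mathcal F_r]\big),\qquad V_k=\sum_{r\ge k}\mathbb E[T_{k,r}^2\mid\mathcal F_k].$$
The series for $U_k$ converges in $L^2$, and $\mathbb E[U_k^2\mid\mathcal F_k]\le V_k\le1$. The variable $V_k$ measures the information available for learning $b$ to accuracy $\rho^k$.

For $u\ge0$, we stop when this information runs out:
$$K=K(u)=\inf\{k\ge0:\rho^kV_k\le u\},\qquad \Phi(u)=\mathbb E\,\rho^{K(u)},$$
with $\rho^\infty=0$. For $u>0$, $K$ is bounded. Let $p_k=\mathbb E[t\mathbf 1\{K=k+1\}\mid\mathcal F_k]$. The *TMP* estimator is
$$\hat\tau_u=\frac1M\sum_{g=1}^M\psi_u(Z^{(g)})\,Y_o^{(g)},\qquad \psi_u=\bar\chi+\sum_{k<K}\frac{p_kU_k}{V_k}.$$

### 2.4 Message Passing

Suppose Assumption 4 holds on a tree rooted at $o$, and $B_k=\mathcal N(o,k)$. Belief propagation computes
$$x_v^0=h(Z_v),\qquad x_v^{s+1}=h(Z_v)+\sum_{c\text{ child of }v}F(x_c^s),\qquad F(x)=\operatorname{artanh}(\theta\tanh x).\tag{3}$$
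Here $\tanh x_v^s$ is the posterior mean of $L_v$ given the data at $v$ and in the $s$ generations below it. In particular, $m_s=\tanh x_o^s$. Recursion (3) is a graph neural network with one channel, and $D_s$ is the change in its output when a layer is added.

On the infinite regular tree, the mechanism need not be known in advance. Along a ray, the $Z_i$ form a stationary ergodic sequence. Its pair densities at lags one and two, relative to $P\otimes P$, are $1+\theta\tanh h\otimes\tanh h$ and $1+\theta^2\tanh h\otimes\tanh h$. Within-group averages therefore determine $(\beta,P_+,P_-)$ almost surely.

## 3 Asymptotic Theory

Define the minimax risk and the rate
$$R_M=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E|\hat\tau-\tau|,\qquad r_M=\inf_{u>0}\Big\{\Phi(u)+\frac1{Mu}\Big\}.$$

**Theorem 2.** Under Assumptions 1, 2 and 5, there are $c,C>0$, depending only on $(\rho,\eta,k_0)$, such that for every $M\ge1$,
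$$c\,r_M\le R_M\le\inf_{u>0}\sup_{\mathcal P}\mathbb E|\hat\tau_u-\tau|\le C\,r_M .$$
Moreover, the supremum of $|\tau-\tau'|$ over equivalent pairs of models in $\mathcal P$ lies between $c\Phi(0)$ and $C\Phi(0)$.

Apart from $\eta$ and $k_0$, the network and the mechanism enter only through $\Phi$. In particular, $\tau$ is identified on $\mathcal P$ exactly when $V_k>0$ a.s. for all $k$. The theorem allows peer effects in treatment, finite groups and labels that are constant within groups.

We now evaluate the rate under Assumption 4 on the $(d+1)$-regular tree, $d\ge2$. Take $B_k=\mathcal N(o,k)$, so that interference decays by a factor $\rho$ per step. For $v\ne o$, let $\sigma_s=\|x_v^{s+1}-x_v^s\|_2$. Let $I_0=\mathbb E[h(Z_o)\tanh h(Z_o)]$, which measures how informative one observation is.

**Lemma 1.** The limit $\kappa=\lim_s\sigma_s^{1/s}$ exists, and
$$\sqrt d\,\theta\,e^{-2\bar I}\le\kappa\le\min\{1,\sqrt d\,\theta\}$$
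with $\bar I=I_0+d\theta\beta$. If $d\theta^2<1$, one may also take $\bar I=I_0/(1-d\theta^2)$.

**Theorem 3.** Suppose Assumptions 1, 2 and 4 hold on the $(d+1)$-regular tree.

(a) If $\kappa\ge\theta$ and $\rho<\kappa$, then
$$R_M=M^{-\frac12\left(1-\frac{\log\kappa}{\log\rho}\right)+o(1)}.$$

(b) If $\max\{\kappa,\theta\}<\rho<d\theta$, there are $c,C>0$ such that for large $M$,
$$(\log M)^{-C}\le R_M\le(\log M)^{-c}.$$

(c) If $\rho\ge d\theta$, then $\tau$ is not identified and $\inf_MR_M>0$.

By Lemma 1, $\kappa\ge\theta$ whenever $4\bar I\le\log d$. This holds for small $I_0$ throughout the range $d\theta^2<1$ below the Kesten–Stigum threshold, where $\kappa\to\sqrt d\,\theta$ as $I_0\to0$. It also holds for large $d$ when $I_0$ and $d\theta^2$ stay bounded.

The two thresholds have different sources. Identification can use rare neighborhoods, in which nearby observations are neutral and distant ones all point the same way. Their influence is governed by $d\theta$. Polynomial rates in (a) use typical neighborhoods, whose influence is governed by $\kappa$.

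For example, take $d=4$, $\theta=0.2$ and $I_0\le0.05$, so that $0.355\le\kappa\le0.4$. At $\rho=0.1$ the risk is $M^{-p+o(1)}$ with $0.27<p<0.31$. At $\rho=0.5$ it is logarithmic. At $\rho=0.8$ the effect is not identified.

## 4 Conclusion

This paper determines when decaying spillovers can be separated from a confounder that varies along the network. For known mechanisms satisfying Assumption 5, thresholding the posterior updates is minimax optimal up to constants. For Ising homophily, identification under *ANI* alone is equivalent to spontaneous magnetization. On regular trees, identification can hold with only logarithmic accuracy.

The results concern scalar confounders. The lower bounds allow response functions to differ across units, so they do not rule out faster rates from pooling units with a common response. When $\kappa<\theta$ and $\rho\le\theta$, and at $\rho=\kappa$, Theorem 2 still gives the risk on trees, but we have not evaluated it.

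## Appendix A. Proof of Theorem 1

For a finitely supported field $g$, let $\mu_g$ be $\mu$ tilted by $\exp(\sum_ig_iL_i)$. By Bayes' rule, the law of $L$ given $Z_B$, for finite $B$, is $\mu_g$ with $g_i=h(Z_i)\mathbf 1\{i\in B\}$. Let $\mu^\pm_{B,g}$ be the Ising law on $B$ with field $g$ and outside labels fixed at $\pm1$.

We use four facts about finite ferromagnetic Ising models, and pass to limits where needed. For the first two, see Friedli and Velenik (2017, Chapter 3).

* **FKG.** Increasing functions are positively correlated, and the law increases stochastically with the field.
* **GKS.** For nonnegative fields, products of labels have nonnegative means and covariances. Hence their means increase with the couplings.
* **GHS** (Griffiths, Hurst and Sherman, 1970). For nonnegative fields, all second derivatives of the mean of $L_o$ with respect to the fields are nonpositive.
* **Ding, Song and Sun** (2023, Theorem 1.1). Boundary influence is largest at zero field. That is, for every $g$,
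$$\mu^+_{\mathcal N(i,r),g}(L_i)-\mu^-_{\mathcal N(i,r),g}(L_i)\le2\omega_i(r).\tag{4}$$

**Lemma A.1.** Consider the Ising model on a subgraph of $\mathbf A$, with fields bounded by $H$. Two labels at distance $n$ in the subgraph have covariance at least $c^{n+1}$, where $c=c(\beta,\bar d,H)>0$.

*Proof.* Condition on all labels off a shortest path. The conditional means are increasing in those labels, so by FKG the covariance is at least the mean conditional covariance. The conditional model is a chain with fields bounded by $H+\bar d\beta$. The covariance of its endpoints is the derivative of the mean at one end with respect to the field at the other. By (3), this equals $(1-\tanh^2x_0)\prod_{i=1}^nF'(x_i)$, where the $x_i$ are uniformly bounded. Since $F'>0$, the claim follows. ∎

This also verifies the inequalities in Assumption 5. Under Assumption 4, $e=e_{L_j}(X_j)$, and $\chi$ is affine in $L_j$ given $Z$, with slope at most $-\eta/2$. Lemma A.1 and martingale convergence bound $\operatorname{Cov}(L_j,L_o\mid Z)$ below.

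**Lemma A.2.** The law of $Z$ determines $(\beta,P_+,P_-)$.

*Proof.* The marginal law is $P$. Put $f=\tanh h$, so that $dP_\pm/dP=1\pm f$, $P(f)=0$ and $f\not\equiv0$. Relative to the product of copies of $P$, the density of $Z_B$ is
$$\sum_{S\subset B}\mu(L^S)\prod_{i\in S}f(z_i),\qquad L^S=\prod_{i\in S}L_i ,$$
and its terms are orthogonal.

Suppose $(\mu',f')$ gives the same law. Considering one edge gives $f'=\zeta f$. We have $\zeta>0$, since $h(x,1)>h(x,0)$ in both models. Exchanging the models if necessary, assume $\zeta\le1$. Then $\mu(L^S)=\zeta^{|S|}\mu'(L^S)$ for every finite $S$. So $\mu$ is the law of $N_i=L_i'\xi_i$, where $L'\sim\mu'$ and the $\xi_i$ are independent signs with mean $\zeta$.

Suppose $\zeta<1$. Let $B$ consist of the neighbors of $o$ and one unit $v$ at distance two. Then $\mathbb E[N_o\mid N_B]=\zeta\mu'_g(L_o)$, with $g_i=N_i\operatorname{artanh}\zeta$ on $B$. By Lemma A.1, this is strictly increasing in $N_v$, which contradicts the Markov property of $\mu$. Thus $\zeta=1$, $\mu=\mu'$ and $\beta=\beta'$. ∎

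Since $P(\tanh h)=0$ and $h\not\equiv0$, we can fix $h_0>0$ with $P(h\ge h_0)>0$ and $P(h\le-h_0)>0$.

**Lemma A.3.** Let $r>k$. Let $g^\pm$ equal a common field bounded by $\|h\|_\infty$ on $\mathcal N(o,k)$, equal $\pm h_0$ at distance $r+1$ from $o$, and vanish elsewhere. Then
$$\mu_{g^+}(L_o)-\mu_{g^-}(L_o)\ge c_k\,\omega(r),$$
where $c_k>0$ depends neither on $r$ nor on the common field.

*Proof.* First let the common field be zero. By GKS, the following operations can only lower $\mu_{g^+}(L_o)$. Delete every edge with no endpoint in $\mathcal N(o,r)$. A unit at distance $r+1$ with $n$ remaining edges is equivalent to $n$ copies, each with one edge and field $h_0/n$, joined by infinite couplings. Delete those couplings.

Each copy is now a leaf. Summing it out gives its neighbor a field of at least $s_0=F(h_0/\bar d)\in(0,\beta)$. Let $\phi(s)$ be the mean of $L_o$ on $\mathcal N(o,r)$ when each outgoing edge is replaced by a field $s$. Then $\phi(0)=0$, $\phi(\beta)=\omega(r)$, and $\phi$ is concave by GHS. Hence
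$$-\mu_{g^-}(L_o)=\mu_{g^+}(L_o)\ge\phi(s_0)\ge(s_0/\beta)\,\omega(r).$$

Now allow any common field. Let $S$ be the sphere of radius $k+1$, and let $\nu^\pm$ be the laws of $L_S$ under $\mu_{g^\pm}$. The conditional mean of $L_o$ given $L_S$ is the same function under both measures. By Lemma A.1 and FKG, it rises by at least some $c_k'>0$ when one label in $S$ is raised. A monotone coupling of $\nu^-$ and $\nu^+$ therefore gives
$$c_k'\operatorname{TV}(\nu^+,\nu^-)\le\mu_{g^+}(L_o)-\mu_{g^-}(L_o)\le2\operatorname{TV}(\nu^+,\nu^-).$$
Adding or removing the common field tilts $\nu^+$ and $\nu^-$ by the same function, which is bounded above and below in terms of $k$. It therefore changes their distance by a factor bounded in terms of $k$. The zero-field case now gives the claim. ∎

*Proof of (a).* By Lemma A.2, two equivalent models have the same mechanism. In this proof, let $a,b$ denote the differences of their response functions, with oscillations at most $C\gamma(r)$. Equality of the regressions of $Y_o$ on $Z$ gives $a+b\,\mathbb E[L_o\mid Z]=0$ a.s.

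Define $a^r,b^r$ by replacing the coordinates outside $\mathcal N(o,r)$ with a fixed value. Conditioning gives
$$\big|a^r+b^r\,\mathbb E[L_o\mid Z_{\mathcal N(o,r+1)}]\big|\le2C\gamma(r)\quad\text{a.s.}\tag{5}$$
On finite sets, the law of $Z$ has the same null sets as a product of copies of $P$. Fix $k<r$. By Fubini's theorem, almost every configuration on $\mathcal N(o,k)$ has an extension to $\mathcal N(o,r)$ with two properties. First, $|h|$ is as small as we wish on the added units. Second, (5) holds at two further extensions, one with $h\ge h_0$ and one with $h\le-h_0$ on the whole next sphere.

By Lemma A.3, FKG and continuity in the fields, the two posterior means differ by at least $c_k\omega(r)/2$. Subtract the two instances of (5) and use $|b^k-b^r|\le C\gamma(k)$. This gives
$$|b^k|\le C\gamma(k)+\frac{8C\gamma(r)}{c_k\omega(r)}\quad\text{a.s.}$$
Letting $r\to\infty$ along a suitable subsequence gives $|b^k|\le C\gamma(k)$. Letting $k\to\infty$ gives $b=0$, and then $a=0$, almost surely. So every $\tau_j=\mathbb E[\chi Y_o]$ is determined.

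Finally, we now have $|a^k|,|b^k|\le C\gamma(k)$ a.s. By overlap, this holds for almost every $X$ and all $w$. Hence $\mathbb EY_o(w)$ is determined. ∎

*Proof of (b).* Here $\omega=O(\gamma)$, so $\omega(r)\to0$. In the zero-field plus state, GKS gives $\mu^+(L_o)\ge\mu^+(L_oL_i)\mu^+(L_i)$, with $\mu^+(L_oL_i)>0$. Thus $\omega_i(r)\to0$ for all $i$. By (4), the Ising model with field $h(z)$ has a unique Gibbs measure $\nu_z$ for every $z$.

The mean $\nu_z(L_i)$ lies between the two terms on the left of (4), and these depend only on $z_{\mathcal N(i,r)}$. Its oscillation on that ball is therefore at most $2\omega_i(r)$. By Bayes' rule, the conditional law of $L$ given $Z$ is a Gibbs measure with field $h(Z)$. Hence it equals $\nu_Z$.

Choose a measurable $\tilde L(z,\varepsilon)$ with law $\nu_z$ for every $z$. For each unit with $\omega_i=O(\gamma)$, set
$$Y_i(w)=L_i\ \text{ in the first model},\qquad Y_i(w)=\tilde L_i((X,w),\varepsilon)\ \text{ in the second}.$$
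These units include $o$, and on a vertex-transitive graph they include all units. Set any remaining outcomes to zero.

Both models satisfy Assumptions 2–4. They are equivalent because $(Z,\tilde L)$ and $(Z,L)$ have the same law. In the second model, treating $j$ strictly raises the field at $j$, so Lemma A.1 gives $\tau_j>0$. ∎

## Appendix B. Proof of Theorem 2

Since $V_k\le1$, we have $\Phi(u)\ge\rho\min\{u,1\}$. Therefore
$$r_M\ge\rho M^{-1/2}.\tag{6}$$
In this appendix, $a^r,b^r$ are obtained by fixing the coordinates outside $B_r$. Note that $|\bar\chi|,|t|\le1/\eta$ and $|p_k|\le\eta^{-1}\mathbb P(K=k+1\mid\mathcal F_k)$. In particular, $p_k=0$ on $\{K\le k\}$, and we read $p_k/V_k$ as zero there.

**Step 1: bias.** Write $T=T_{k,r}$ and $\tilde T=T-\mathbb E[T\mid\mathcal F_r]$. Then
$$\mathbb E[\tilde TL_o\mid\mathcal F_r]=\mathbb E[TD_r\mid\mathcal F_r]=\mathbb E[T^2\mid\mathcal F_r].$$
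Replace $(a,b)$ by $(a^r,b^r)$ and use $\rho^{r-k}|T|\le T^2$. This gives
$$\big|\mathbb E[\tilde TY_o\mid\mathcal F_r]-b^r\mathbb E[T^2\mid\mathcal F_r]\big|\le2\rho^r\mathbb E[|\tilde T|\mid\mathcal F_r]\le4\rho^k\mathbb E[T^2\mid\mathcal F_r].$$
Since $|b^r-b^k|\le\rho^k$, summing over $r\ge k$ yields
$$\big|\mathbb E[U_kY_o\mid\mathcal F_k]-b^kV_k\big|\le5\rho^kV_k .$$
Also $\mathbb E[p_kb^k]=\mathbb E[tb^k\mathbf 1\{K=k+1\}]$ and $|b-b^k|\le\rho^k$. By (2),
$$|\mathbb E\hat\tau_u-\tau|\le\frac{\mathbb P(K=0)}\eta+\frac6\eta\sum_k\rho^k\,\mathbb P(K=k+1)\le\frac{6\Phi(u)}{\eta\rho}.\tag{7}$$

**Step 2: variance.** Let $l\le k\le r$. The thresholds are nested, so $T_{l,r}T_{k,r}=T_{k,r}^2$. Since $D_r$ has conditional mean zero, $|\mathbb E[T_{l,r}\mid\mathcal F_r]|\le\rho^{r-l}\le\rho^{r-k}$. It follows that
$$|\operatorname{Cov}(T_{l,r},T_{k,r}\mid\mathcal F_r)|\le2\mathbb E[T_{k,r}^2\mid\mathcal F_r].$$
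Orthogonality of martingale differences then gives $|\mathbb E[U_lU_k\mid\mathcal F_k]|\le2V_k$.

We also have $\mathbb E[\sum_{k\ge l}|p_k|\mid\mathcal F_l]\le1/\eta$, and $1/V_l\le\rho^l/u$ on $\{K>l\}$. Hence
$$\mathbb E\Big(\sum_k\frac{p_kU_k}{V_k}\Big)^2\le4\sum_{l\le k}\mathbb E\frac{|p_l||p_k|}{V_l}\le\frac4{\eta u}\sum_l\rho^l\,\mathbb E|p_l|\le\frac{4\Phi(u)}{\eta^2\rho u}.$$
Together with (7) and $|Y_o|\le1$, this gives
$$\mathbb E|\hat\tau_u-\tau|\le C\Big\{\Phi(u)+\sqrt{\Phi(u)/(Mu)}+M^{-1/2}\Big\}.$$
The upper bound follows from (6) and the arithmetic–geometric mean inequality.

**Step 3: a model that hides confounding.** Let $S_{k,r}=D_r-T_{k,r}+\mathbb E[T_{k,r}\mid\mathcal F_r]$. This is the conditionally centered version of $D_r\mathbf 1\{|D_r|\le\rho^{r-k}\}$. Choose versions such that, everywhere, $m_k\in[-1,1]$ and $V_k\in[0,1]$ are functions of $z_{B_k}$, and $S_{k,r}$ is a function of $z_{B_{r+1}}$ bounded by $2\rho^{r-k}$. Put
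$$f_k=m_k+\sum_{r\ge k}S_{k,r},\qquad G=1+\frac2{1-\rho}.$$
Then $|f_k|\le G$, and $\operatorname{osc}_{B_n}f_k\le2G\rho^{n-k}$ for $n\ge k$. Moreover, $\mathbb E[L_o\mid Z]-f_k=U_k$ a.s.

For $\ell\in(0,1]$, define
$$b=\frac{\ell\rho^K}{4G},\qquad a=-bf_K,$$
with $a=b=0$ when $K=\infty$. Then $|a|+|b|\le1/2$.

To check (1), let $z$ and $z'$ agree on $B_n$. If $K(z)\le n$, then $K(z')=K(z)$ and the oscillation bound for $f_K$ applies. Otherwise both stopping times exceed $n$, and $|a|,|b|\le\rho^n/4$ at both points. So (1) holds.

Let $Y_o\in\{-1,1\}$ have mean $a+bL_o$, and set the other outcomes to zero. Compare this model with the one in which $a=b=0$. The chi-square divergence for one group is
$$\mathbb E(a+b\,\mathbb E[L_o\mid Z])^2=\mathbb E[b^2U_K^2]\le\frac{\ell^2}{16G^2}\mathbb E[\rho^{2K}V_K]\le\frac{\ell^2u\Phi(u)}{16G^2}.\tag{8}$$
By (2), (8) and Assumption 5(b), the two effects differ by at least
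$$\frac{\ell}{4G}\Big\{\eta\Phi(u)-\eta^{-1}\sqrt{u\Phi(u)}\Big\}.\tag{9}$$

**Step 4: lower bound.** Take $u=2/(Mr_M)$. Then $1/(Mu)=r_M/2$, so $\Phi(u)\ge r_M/2$ by the definition of $r_M$. Take $\ell=\min\{1,(Mu\Phi(u))^{-1/2}\}$, which gives $\ell\Phi(u)\ge r_M/2$.

By (8) and Pinsker's inequality, the two laws of the sample are within total variation $1/2$. The two-point bound and (9) give
$$R_M\ge c_1r_M-C_1M^{-1/2}.$$
The same argument with $b=0$ and $a=\rho^{k_0}W_j/(2\sqrt M)$ gives $R_M\ge c_2M^{-1/2}$. Combining the two bounds gives $(1+C_1/c_2)R_M\ge c_1r_M$.

**Step 5: equivalent models.** With $u=0$ and $\ell=1$, the two models of Step 3 are equivalent by (8), and their effects differ by at least $c\Phi(0)$. Conversely, equivalent models have the same $\mathbb E\hat\tau_u$. By (7), their effects differ by at most $C\Phi(u)$ for every $u>0$. As $u\downarrow0$, $K(u)\uparrow K(0)$, so $\Phi(u)\downarrow\Phi(0)$. ∎

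## Appendix C. Proofs of Lemma 1 and Theorem 3

Constants may now depend on the mechanism. All messages in (3) lie in $[-H,H]$, where $H=\|h\|_\infty+(d+1)\beta$. We also have $\theta/\cosh^2x\le F'(x)\le\theta$. By martingale convergence, $x_v^s\to x_v^\infty$ a.s., and $\sigma_s\to0$. Each $\sigma_s$ is positive, because $F'>0$ and $h$ is not constant.

Write $\Delta_v^s=x_v^{s+1}-x_v^s$. Let $\mathcal G_v^s$ be generated by the data used in $x_v^s$, and put $q_v^s=\mathbb E[(\Delta_v^s)^2\mid\mathcal G_v^s]$. We use two observations.

**(Q1)** Given $L_v=l$, the data in the subtree of $v$ are independent of everything outside it. They have density $1+l\tanh x_v^\infty\in[c,2]$ relative to their marginal law. So their joint law with the outside is within constant factors of the product law, whatever the depth of $v$.

**(Q2)** Given $\mathcal G_v^s$, conditioning also on $L_v=l$ multiplies the law of the next generation's data by $(1+l\tanh x_v^{s+1})/(1+l\tanh x_v^s)$. This factor is bounded above and below, and equals $1+O(|\Delta_v^s|)$. Since $\tanh x_v^s$ is a martingale, Taylor's formula gives $\mathbb E[\Delta_v^s\mid\mathcal G_v^s]=O(q_v^s)$. Hence the first and second moments of $\Delta_v^s$ given $(\mathcal G_v^s,L_v)$ are both $O(q_v^s)$.

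*Proof of Lemma 1.* Fix $i\ne o$ and $k\ge1$. Let $S$ be the set of $d^k$ descendants $k$ generations below $i$. By (3), $x_i^{s+k}$ is a smooth function of $(x_v^s)_{v\in S}$, whose second derivatives are bounded in terms of $k$. Let $E_v$ be its change when only $x_v^s$ is replaced by $x_v^{s+1}$. Then
$$\Big|\Delta_i^{s+k}-\sum_{v\in S}E_v\Big|\le C_k\sum_{v\ne v'}|\Delta_v^s\Delta_{v'}^s|.$$
By (Q1), the right side has $L^2$ norm $O_k(\sigma_s^2)$.

Condition on $L_S$ and on the data used in $x_i^{s+k}$. The $E_v$ are then independent, and by (Q2) their means are $O_k(q_v^s)$. So (Q1) gives $\mathbb E[E_vE_{v'}]=O_k(\sigma_s^4)$ for $v\ne v'$. Therefore
$$\sigma_{s+k}^2=\sum_{v\in S}\mathbb E[E_v^2]+O_k(\sigma_s^3).\tag{10}$$

The derivative of $x_i^{s+k}$ with respect to $x_v^s$ is the product of $F'$ at the $k$ messages on the path from $v$ up to a child of $i$. Changing $x_v^s$ within $[-H,H]$ changes the message $n$ steps higher by at most $2H\theta^n$. Since $\log F'$ is Lipschitz on $[-H,H]$, the product changes by a factor bounded independently of $k$.

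Let $\Gamma_v^s$ be this product when $x_v^s$ is set to zero. It depends only on data outside the subtree of $v$. By the mean value theorem and (Q1),
$$\mathbb E[E_v^2]\asymp\sigma_s^2\,\mathbb E(\Gamma_v^s)^2,$$
with constants independent of $k$ and $s$. As $s\to\infty$, $\Gamma_v^s$ converges boundedly. Its limit is comparable to the product of $F'(x_{v'}^\infty)$ along the same path. Set
$$A_k=\sum_{v\in S}\mathbb E\prod_{v'\text{ on the path}}F'(x_{v'}^\infty)^2 .$$
By (10), for every $k$ and all large $s$, we have $cA_k\le\sigma_{s+k}^2/\sigma_s^2\le CA_k$, where $c,C$ do not depend on $k$. All limit points of $\sigma_s^{1/s}$ therefore lie between $(cA_k)^{1/(2k)}$ and $(CA_k)^{1/(2k)}$. Letting $k\to\infty$ shows that $\kappa$ exists and equals $\lim_kA_k^{1/(2k)}$.

Boundedness of $\sigma_s$ gives $\kappa\le1$, and $F'\le\theta$ gives $\kappa\le\sqrt d\,\theta$. Let $x=x_i^\infty$ and $I=\mathbb E[x\tanh x]$. Jensen's inequality and $\log\cosh x\le x\tanh x$ give $\kappa\ge\sqrt d\,\theta e^{-2I}$. Finally, by (3),
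$$I=\mathbb E[xL_i]=I_0+d\theta\,\mathbb E[F(x)\tanh x]\le I_0+\min\{d\theta\beta,\ d\theta^2I\}.$$
This gives both choices of $\bar I$. ∎

**Lemma C.1.**

(a) For each $\lambda>\max\{\kappa,\theta\}$, there is $C$ such that $\|D_r\|_p\le Cp^C\lambda^r$ for all $r\ge0$ and $p\ge2$.

(b) Suppose $\kappa\ge\theta$ and $0<\lambda<\kappa$. Let $J_r=\mathbb E[D_r^2\mid\mathcal F_r]$. Then $\mathbb P(J_r<\lambda^{2r})$ decays faster than any exponential in $r$.

*Proof.* (a) Let $n_p(s)=\|\Delta_i^s\|_p$ for $i\ne o$. By (3), $|\Delta_i^{s+1}|\le\theta\sum_c|\Delta_c^s|$, where $c$ ranges over the children of $i$. For nonnegative numbers,
$$\sum_cy_c\le\max_cy_c+\sum_{c\ne c'}\sqrt{y_cy_{c'}}.$$
With (Q1), this gives
$$n_p(s+1)\le d^{1/p}\theta\,n_p(s)+C\,n_{p/2}(s),\tag{11}$$
where $C$ does not depend on $p\ge2$.

Choose $p_0\ge4$ with $d^{1/p_0}\theta<\lambda$, and put $N_p=\sup_s\lambda^{-s}n_p(s)$. Lemma 1 gives $N_2<\infty$. Interpolation gives $n_{p_0/2}\le\delta n_{p_0}+C_\delta n_2$ for every $\delta>0$. Using this in (11) with small $\delta$ shows that $N_{p_0}<\infty$.

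For $p\ge2p_0$, (11) gives $N_p\le C'(1+N_{p/2})$, with $C'$ independent of $p$. Iterating over powers of two gives $N_p\le Cp^C$. The claim follows from $|D_r|\le\theta\sum_{c\sim o}|\Delta_c^{r-1}|$.

(b) For $v\ne o$, we have $\mathbb Eq_v^s=\sigma_s^2=\kappa^{2s}e^{o(s)}$. The bound on $n_4$ gives $\mathbb E(q_v^s)^2\le\kappa^{4s}e^{o(s)}$. By the Paley–Zygmund inequality and (Q1),
$$\mathbb P(q_v^s\ge\sigma_s^2/2\mid L_v)\ge e^{-o(s)}.$$

Let $k=\lceil\delta r\rceil$ and $s=r-k$, and take $v$ at depth $k$. Revealing generation $r+1$ only below $v$ changes $m_r$ by at least $c^k|\Delta_v^s|$ in absolute value. Revealing the whole generation can only increase the conditional variance of the posterior mean. By (Q2), with a smaller $c$, we get $J_r\ge c^kq_v^s$ for every such $v$.

The subtrees at depth $k$ are independent given their root labels. Hence
$$\mathbb P(J_r<c^k\sigma_s^2/2)\le\exp(-d^ke^{-o(r)}).$$
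For small fixed $\delta>0$ and large $r$, we have $c^k\sigma_s^2/2\ge\lambda^{2r}$. ∎

*Proof of Theorem 3.* By Theorem 2, it suffices to bound $\Phi$. We will use
$$\mathbb ET_{k,r}^2\le\|D_r\|_p^p\,\rho^{-(p-2)(r-k)}\qquad(p\ge2).\tag{12}$$

**(a)** Write $\kappa=\rho^{1-\alpha}$, so that $\alpha\in(0,1]$. We show that $\Phi(u)=u^{\alpha/(2-\alpha)+o(1)}$ as $u\to0$. This gives $r_M=M^{-\alpha/2+o(1)}$, as required.

*Lower bound on $\Phi$.* For $\alpha=1$, use $\Phi(u)\ge\rho u$. Otherwise take $\alpha'\in(\alpha,1)$ and $\lambda=\rho^{1-\alpha'}\in(\kappa,1)$. By (12) and Lemma C.1(a),
$$\mathbb ET_{k,r}^2\le C_p\lambda^{2r}\rho^{(p-2)(k-\alpha'r)}.$$
For $r>k/\alpha'$, take $p=2$. For the remaining $r$, take a fixed $p$ so large that the bound grows geometrically in $r$. Summing gives $\mathbb EV_k\le C\lambda^{2k/\alpha'}$, that is,
$$\mathbb E[\rho^kV_k]\le C\rho^{k(2-\alpha')/\alpha'}.$$
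Choose the least $k$ for which the right side is at most $u/2$. Markov's inequality gives $\mathbb P(K\le k)\ge1/2$. Hence $\Phi(u)\ge cu^{\alpha'/(2-\alpha')}$.

*Upper bound on $\Phi$.* Take $\alpha'\in(0,\alpha)$ and $\lambda=\rho^{1-\alpha'}\in(\rho,\kappa)$. For large $n$, let $r=\lceil n/\alpha'\rceil+r_0$, where the constant $r_0$ ensures $\lambda^{2r}\ge2\rho^{2(r-n)}$. For every $k\le n$,
$$\mathbb E[T_{k,r}^2\mid\mathcal F_r]\ge(J_r-\rho^{2(r-n)})_+\ge\tfrac12\lambda^{2r}\mathbf 1\{J_r\ge\lambda^{2r}\}.$$
By Doob's maximal inequality and Lemma C.1(b), the event
$$\Big\{\max_{k\le n}\mathbb P(J_r<\lambda^{2r}\mid\mathcal F_k)>\tfrac12\Big\}$$
has probability at most $\rho^n$ for large $n$. Outside this event,
$$\rho^kV_k\ge\rho^n\lambda^{2r}/4\ge c\rho^{n(2-\alpha')/\alpha'}\quad\text{for all }k\le n .$$
So $\Phi(u)\le2\rho^n$ whenever $u$ is below the right side. Hence $\Phi(u)\le Cu^{\alpha'/(2-\alpha')}$. Letting $\alpha'\to\alpha$ in both bounds proves (a).

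**(b)** *Lower bound.* Apply Lemma C.1(a) with $\lambda=\rho$. By (12),
$$\mathbb ET_{k,r}^2\le\rho^{2(r-k)}(Cp^C\rho^k)^p.$$
Taking $p=\rho^{-k/(2C)}$ gives $\mathbb EV_k\le\exp(-e^{ck})$ for large $k$. So for small $u$, $K(u)\le C\log\log(1/u)$ with probability at least $1/2$. Hence $\Phi(u)\ge(\log(1/u))^{-C}$, with a new $C$. Since $\Phi$ is nondecreasing and at most one, $r_M\ge\Phi(1/M)\ge(\log M)^{-C}$.

*Upper bound.* Fix $\lambda$ with $\rho<\lambda<\min\{1,d\theta\}$. Define $y_0=h_0$ and $y_{n+1}=dF(y_n)$. Since $F$ is increasing and $dF(y)\ge\lambda y$ for small $y\ge0$, we have $y_n\ge c\lambda^n$.

Let $r=k+n$. Suppose $h=0$ in generations $k+1,\dots,r$ and $h\ge h_0$ in generation $r+1$. The messages from generation $k+1$ are then zero in the computation of $m_r$, and at least $y_n$ in that of $m_{r+1}$. Whatever the data in $B_k$,
$$D_r\ge c^{k+1}\lambda^n\ge2\rho^n,$$
provided $n=A(k+1)$ for a large fixed integer $A$.

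Posterior means are 1-Lipschitz in each field. So $D_r>\rho^n=\rho^{r-k}$ still holds if the condition $h=0$ is relaxed to $|h|\le\delta=\rho^n/(4|B_r|)$. By Assumption 4(b)–(c), this event has conditional probability at least $(c\delta^C)^{|B_{r+1}|}$ given $L$ and $\mathcal F_k$. Therefore $V_k\ge\exp(-C^{k+1})$ a.s., with a new $C$.

It follows that $K(u)\ge c\log\log(1/u)$ for small $u$. Thus $\Phi(u)\le(\log(1/u))^{-c'}$ for some $c'>0$. Taking $u=M^{-1/2}$ proves (b).

**(c)** By (3), $|D_r|\le C(d\theta)^r\le C\rho^r$. Choose $k$ with $C\rho^k\le1$. Then $V_k=0$, so $\Phi(0)\ge\rho^k$ and $r_M\ge\rho^k$. Theorem 2 gives both claims. ∎
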